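\documentclass[10pt,reqno]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\O{\Omega}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}
\def\cV{\mathcal{V}}
\def\cD{\mathcal{D}}
\def\sD{\mathsf{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Optimal Second Order Convergence of a Non-Conforming Finite Element Method for Constrained Dirichlet Boundary Control on Graded Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This article concerns box constrained Dirichlet boundary control of the Poisson equation, with $L_2$ control cost, on a simply connected Lipschitz polygon which need not be convex. The state is approximated by Crouzeix-Raviart elements and the control by piecewise constants. We construct explicit shape regular triangulations with mesh size $h$ and $N\simeq h^{-2}$ triangles on which, for every H\"older continuous desired state, the $L_2$ errors of control and state are $O(h^2)=O(N^{-1})$. Neither the error nor the number of triangles carries a logarithmic factor. Unless the optimal control is constant, no piecewise constant control on any triangulation with $N$ triangles attains a better rate. For square integrable desired states the same triangulations give the order $h$. For H\"older data we also determine the sharp order on quasi-uniform triangulations of convex polygons.
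\end{abstract}
\noindent
{\small{\bf Keywords:} Dirichlet boundary control, Control constraints, Crouzeix-Raviart element, Graded meshes, Superconvergence}\\
{\small{\bf AMS subject classification:} 65N30, 65N15, 65N50, 49M25}

\section{Introduction}

Let $\O\subset\mathbb R^2$ be a bounded, simply connected Lipschitz polygon with boundary $\Gamma$. Given $f,y_d\in L_2(\O)$, $\alpha>0$ and real numbers $u_a<u_b$, we study the minimizer $(\bar y,\bar u)$ of
\begin{align}\label{cost}
J(y,u):=\frac12\int_\O|y-y_d|^2\,dx+\frac\alpha2\int_\Gamma|u|^2\,ds
\end{align}
over $y\in L_2(\O)$ and $u\in U_{ad}:=\{u\in L_2(\Gamma):u_a\le u\le u_b\}$, subject to
\begin{align}\label{state}
-\Delta y=f\quad\text{in }\O,\qquad y=u\quad\text{on }\Gamma .
\end{align}
As $u$ is only square integrable, \eqref{state} is understood in the ultra weak sense:
\begin{align}\label{ultra}
(y,\Delta z)=-(f,z)+\langle u,\partial_nz\rangle\qquad\forall~z\in X:=\{z\in H^1_0(\O):\Delta z\in L_2(\O)\}.
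\end{align}
Here $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ are the inner products of $L_2(\O)$ and $L_2(\Gamma)$. We put $\lambda:=\pi/\omega>1/2$, where $\omega$ is the largest interior angle of $\O$.

Chowdhury and Garg \cite{CG} discretize this problem with Crouzeix-Raviart (CR) states and piecewise constant controls. Their main theorem is the estimate $\|\bar u-\bar u_h\|_{L_2(\Gamma)}\lesssim h^{1/2}$ for convex $\O$ and an odd number of boundary edges. Chowdhury and Shallu \cite{CS} analyse, also on convex polygons, a simpler variant which needs no parity condition. Gong and Yan \cite{GY} treat the related lowest order Raviart-Thomas method.

More is known for conforming linear elements. After the work \cite{CR06,MRV}, Apel, Mateos, Pfefferer and R\"osch \cite{AMPR18} obtained, for sufficiently regular data, the orders $h^s$ with $s<\min\{1,\lambda-\frac12\}$ on quasi-uniform meshes and $s<\min\{\frac32,\lambda-\frac12\}$ on superconvergence meshes; control bounds can improve these orders at re-entrant corners. See \cite{DGH} for smooth domains and \cite{PV} for convex polyhedra. The result closest to ours is due to Pfefferer and Winkler \cite{PW}, who treat the unconstrained problem on boundary concentrated meshes with about $h^{-2}|\log h|$ triangles. They prove the order $h^2$ up to logarithmic factors if $\omega<2\pi/3$, and $h^s$ with $s<2\lambda-1$ otherwise. For Neumann control, a rate $N^{-1}$ in the number of unknowns was obtained with $hp$ elements in \cite{BPW}.

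We prove the following results, both for the scheme of \cite{CG} and for that of \cite{CS}. No assumption is made on the active set.
\begin{itemize}
\item On every polygon as above there are explicit shape regular triangulations with $N\simeq h^{-2}$ triangles such that, for $f\in L_2(\O)$ and H\"older continuous $y_d$,
\[
\|\bar u-\bar u_h\|_{L_2(\Gamma)}+\|\bar y-\bar y_h\|_{L_2(\O)}\lesssim h^2\simeq N^{-1}.
\]
This is the main result (Theorem \ref{main}). If $y_d$ is only in $L_2(\O)$, as in \cite{CG}, the error is $O(h)=O(N^{-1/2})$. In terms of $N$, the bound of \cite{CG} is at best $N^{-1/4}$.
\item The rate $N^{-1}$ is optimal for piecewise constant controls, over all triangulations, in every instance with H\"older data in which $\bar u$ is not constant (Theorem \ref{lower}).
\item For H\"older data and quasi-uniform triangulations of a convex polygon, the order is $h$, $h|\log h|^{1/2}$ or $h^{\lambda-1/2}$ according as $\omega$ is smaller than, equal to or larger than $2\pi/3$ (Theorem \ref{quasi}). These orders are sharp.
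\end{itemize}

The main difficulty is the logarithm. The graded meshes have about $|\log h|$ dyadic layers parallel to $\Gamma$. In the usual estimates the error contributed by a layer is inversely proportional to the number of its triangles, so a change of grading only moves the logarithms between the error and the cost. We coarsen the intermediate layers until their numbers of triangles are summable, and we recover the lost accuracy from two cancellations (Theorem \ref{super}). The first is the classical cancellation between two triangles forming a parallelogram \cite{Brandts,BX}, used for Dirichlet control in \cite{DGH,AMPR18}. It leaves a leading term which does not vanish. The second cancellation controls that term: every second derivative of a harmonic function is a tangential derivative of a first derivative, and our meshes vary slowly in the tangential direction. Both are combined with a weighted estimate for discrete harmonic functions (Theorem \ref{weighted}). The use of a regularized distance to $\Gamma$ as a weight, with absorption of the lower order term, follows \cite{PW,PV}.

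\section{Continuous Problem}

We write $\|\cdot\|_D$ for the norm of $L_2(D)$ and omit $D=\O$. The notation $a\lesssim b$ means $a\le Cb$, and $a\simeq b$ means $a\lesssim b\lesssim a$. The constants may depend on $\O$, the data of \eqref{cost}, the exponent $\beta$ below and the constants describing a family of triangulations, but not on the member of the family. Let $d(x):=\dist(x,\Gamma)$ and let $r(x)$ be the distance from $x$ to the set of corners. Throughout, $\beta$ is fixed with
\begin{align}\label{beta}
0\le\beta<\tfrac12,\qquad\beta>1-\lambda .
\end{align}
For $g\in L_2(\O)$ let $z_g\in X$ solve $-\Delta z_g=g$. We use the following known results.

\begin{itemize}
\item[(R1)] $\|r^\beta D^2z_g\|\lesssim\|r^\beta g\|$. This is Kondrat'ev's estimate; see \cite{NP} or \cite[Section 2]{PW}.
\item[(R2)] Let $\omega_j$ be the interior angles, $(r_j,\varphi_j)$ polar coordinates at the corners and $\chi_j(r_j)$ cut-off functions with small supports. If $g\in L_t(\O)$, $2<t<\infty$, and no number $k\pi/\omega_j$, $k\in\mathbb N$, equals $2-2/t$, then
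\[
z_g=z_{\rm reg}+\sum_j\ \sum_{0<k\pi/\omega_j<2-2/t}c_{jk}\,\chi_j\,r_j^{k\pi/\omega_j}\sin(k\pi\varphi_j/\omega_j),\qquad z_{\rm reg}\in W^{2,t}(\O)\cap H^1_0(\O);
\]
see \cite[Section 4.4]{Grisvard}.
\item[(R3)] $\Delta:W^{1,t}_0(\O)\to W^{-1,t}(\O)$ is an isomorphism for $t$ close to $2$ \cite{JK}.
\item[(R4)] Every harmonic $v\in H^1(\O)$ satisfies $\|v\|_{H^{1/2}(\O)}+\|d^{1/2}\nabla v\|\lesssim\|v\|_\Gamma$ \cite{Dahlberg,JK}. By the fractional Hardy inequality in the plane, also $\|r^{-1/2}v\|\lesssim\|v\|_\Gamma$.
\end{itemize}

\subsection{Optimality System}
Since $r^{-\beta}\in L_4(\O)$, (R1) gives $z_g\in W^{2,4/3}(\O)$, and the trace theorem gives $\|\partial_nz_g\|_\Gamma\lesssim\|g\|$. Hence \eqref{ultra} has the unique solution $y=y_f+y_u$, where $y_f:=z_f$ and
\begin{align}\label{ext}
(y_u,g)=-\langle u,\partial_nz_g\rangle\qquad\forall~g\in L_2(\O).
\end{align}
For $u\in H^{1/2}(\Gamma)$, Green's formula shows that $y_u$ is the usual harmonic extension. By (R4) and density, $y_u\in H^{1/2}(\O)\subset L_4(\O)$ for all $u\in L_2(\Gamma)$.

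The reduced cost functional is continuous and strongly convex, so the problem has a unique solution. With the adjoint state $\theta:=z_{\bar y-y_d}$, it is characterized by
\begin{align}\label{VI}
\langle\alpha\bar u-\partial_n\theta,u-\bar u\rangle\ge0\quad\forall~u\in U_{ad},\qquad\text{that is,}\qquad\bar u=P(\alpha^{-1}\partial_n\theta),
\end{align}
where $P$ is the projection of $\mathbb R$ onto $[u_a,u_b]$.

\subsection{Regularity of the Optimal Control}
Put $\mu:=\min\{\lambda,7/4\}$. The next lemma is essentially known. In particular, the observation that the bounds flatten the control at re-entrant corners is from \cite{AMPR15}.

\begin{lemma}\label{reg}
Let $y_d$ be H\"older continuous on $\bar\O$. There are $t>2$ and $0<\eta\le1/2$ such that $\bar u\in C(\Gamma)$, $y_{\bar u}\in W^{1,t}(\O)$, $\bar y-y_d\in C^{0,\eta}(\bar\O)$ and
\begin{align}\label{schauder}
|D^2\theta|\lesssim r^{\mu-2},\qquad|D^2\theta(x)-D^2\theta(x')|\lesssim r(x)^{\mu-2-\eta}|x-x'|^\eta\quad\text{if }r(x')\simeq r(x).
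\end{align}
\end{lemma}
\begin{proof}
We have $g:=\bar y-y_d\in L_4(\O)$. Apply (R2) with $t>2$ so close to $2$ that only terms with $k=1$ and $\omega_j>\pi$ occur. The gradient of $z_{\rm reg}$ is continuous, and it vanishes at the corners because $z_{\rm reg}=0$ on $\Gamma$. Thus $\partial_nz_{\rm reg}$ is continuous and of class $W^{1-1/t,t}$ on each side, and so it belongs to $W^{1-1/t,t}(\Gamma)$. Near its corner, a singular term has the normal derivative $-c_{j1}(\pi/\omega_j)r_j^{\pi/\omega_j-1}$ on both sides. If $c_{j1}\ne0$, then \eqref{VI} shows that $\bar u$ is constant near that corner. As $P$ is Lipschitz, $\bar u\in W^{1-1/t,t}(\Gamma)\subset C(\Gamma)$. For $t$ close to $2$, (R3) gives $y_{\bar u},y_f\in W^{1,t}(\O)$. Hence $g$ is H\"older continuous.

Now apply (R2) with an exponent $t\ge8$. Then $|z_{\rm reg}|\lesssim r^{7/4}$, so $|\theta|\lesssim r^\mu$. The scaled Schauder estimates on discs and half discs of radius comparable to $r(x)$ give \eqref{schauder}.
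\end{proof}

\section{Preliminaries}
The notation for the discretization is as follows.
\begin{itemize}
\item $\cT_h$ is a conforming, shape regular triangulation of $\O$ into $N$ closed triangles.
\item $h_T:=\operatorname{diam}T$, $h:=\max_Th_T$, and $h_\cT$ is the function equal to $h_T$ on $T$.
\item $\cE_h^b$ and $\cV_h^b$ are the sets of boundary edges and boundary vertices, and $m_e$ is the midpoint of an edge $e$.
\item $\omega_p$ and $\omega_T$ are the unions of the triangles which meet the vertex $p$ and the triangle $T$, respectively.
\item $V_h$ consists of the piecewise affine functions which are continuous at the midpoints of interior edges, and $V_h^0:=\{v_h\in V_h:v_h(m_e)=0~\forall e\in\cE_h^b\}$.
\item $U_h$ consists of the functions on $\Gamma$ which are constant on each $e\in\cE^b_h$, and $V_1(\Gamma)$ of the continuous functions which are affine on each $e\in\cE^b_h$.
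\item $P_0$ is the $L_2(\Gamma)$ projection onto $U_h$, and $\Pi_0$ takes the mean value on each triangle.
\item $\nabla_h$ is the piecewise gradient and $a_{pw}(v,w):=(\nabla_hv,\nabla_hw)$.
\end{itemize}
The CR interpolant $I_{CR}:H^1(\O)\to V_h$ preserves all edge means. It satisfies \cite{CR73}
\begin{align}\label{ICR}
\nabla_hI_{CR}v=\Pi_0\nabla v,\qquad\|v-I_{CR}v\|_T\lesssim h_T\|\nabla v-\Pi_0\nabla v\|_T .
\end{align}

\subsection{Weights and Admissible Triangulations}
For a parameter $0<\delta\le1$ put $r_0:=\delta^{1/(1-2\beta)}$ and define on $\bar\O$
\begin{align}\label{weights}
\begin{aligned}
&R:=r+r_0,\qquad\ell:=\delta R^{2\beta},\qquad\rho:=d+\ell,\qquad\gamma:=\max\Big\{\frac\ell\rho,\frac\rho{2R}\Big\},\\
&L:=8-\log\gamma,\qquad H:=(\ell\rho)^{1/2}L,\qquad\Lambda:=\rho^{3/2}/H .
\end{aligned}
\end{align}
The function $\ell$ is the mesh size on $\Gamma$, and $H$ is the largest mesh size allowed in $\O$. For $\beta=0$ and without the factor $L$, $H$ would be the grading of \cite{PW}. The factor $L$ coarsens the intermediate layers.

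From $\ell=r_0^{1-2\beta}R^{2\beta}$ we get
\[
r_0\le\ell\le R,\qquad\ell\le\rho\le2R,\qquad0<\gamma\le1,\qquad|\nabla\ell|\le\ell/R,\qquad|\nabla\rho|\le2 .
\]
Since $L=8+\min\{\log(\rho/\ell),\log(2R/\rho)\}$, we also have
\begin{align}\label{Hprop}
H/\rho\lesssim(\ell/\rho)^{1/4}\le\gamma^{1/4},\qquad\ell\le H\lesssim\rho/L,\qquad H+\Lambda^{-1}H\lesssim\ell^{1/2}=\delta^{1/2}R^\beta .
\end{align}
By a \emph{weight} we mean a product $F$ of fixed real powers of $\delta,R,\rho,\gamma,L$. Every weight satisfies $|\nabla F|\lesssim F/\rho$; in particular $|\nabla H|\lesssim1$. A weight is comparable to a constant on each set on which $R$ and $\rho$ are, for instance on the discs $B(x,d(x)/4)$.

\begin{lemma}\label{integral}
For $q>-1$ we have $\int_\O R^q\rho^{-1}L^{-2}\,dx\lesssim1$.
\end{lemma}
\begin{proof}
For integer powers $a,b$ of $2$ let $Z_{a,b}:=\{a\le R<2a,\ b\le\rho<2b\}$. This set is covered by a bounded number of intersections of a disc of radius $2a$ with a strip of width $4b$, so
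\begin{align}\label{Zab}
|Z_{a,b}|\lesssim ab .
\end{align}
On $Z_{a,b}$ we have $L^{-2}\lesssim(1+|\log(b/(\delta a^{2\beta}))|)^{-2}+(1+|\log(b/a)|)^{-2}$. The sum of the right hand side over $b$ is bounded uniformly in $a$ and $\delta$. The integral is therefore $\lesssim\sum_{a\lesssim1}a^{q+1}\lesssim1$.
\end{proof}

\begin{defi}
A shape regular family of triangulations, each with a parameter $\delta$, is \emph{admissible} if
\begin{align}\label{adm}
\ell(x)\lesssim h_T\lesssim H(x)\qquad\forall~x\in T,\ T\in\cT_h .
\end{align}
\end{defi}
\noindent
Quasi-uniform triangulations of a convex polygon are admissible with $\beta=0$ and $\delta=h$. From now on all triangulations are admissible. As $h_T\lesssim\rho\le2R$ everywhere on $T$, and $\rho$ and $R$ are Lipschitz, every weight is comparable to a constant on $T$, and hence on $\omega_T$. Moreover,
\begin{align}\label{twocases}
\begin{aligned}
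&h_T\simeq\ell\simeq\rho\simeq H\simeq\Lambda^2\ \text{ and }\ \gamma\simeq1\ \text{ on }\omega_T&&\text{if }T\cap\Gamma\ne\emptyset,\\
&d\simeq\rho\ \text{ on }T&&\text{if }T\cap\Gamma=\emptyset .
\end{aligned}
\end{align}
The first line holds because $\rho=\ell$ and $H=8\ell$ on $\Gamma$. The second holds because shape regularity gives $\dist(T,\Gamma)\gtrsim h_T\gtrsim\ell$.

\subsection{Raviart-Thomas Interpolation Operator}
Let $\Pi_T$ be the interpolation onto $\mathbb P_0(T)^2+x\,\mathbb P_0(T)$ which preserves the flux through each edge of $T$, and let $\Pi$ be the corresponding global operator. For $\sigma\in W^{1,4/3}(\O)^2$ the field $\Pi\sigma$ has continuous, edgewise constant normal components, and $\operatorname{div}\Pi\sigma=\Pi_0\operatorname{div}\sigma$. For $z\in X$ put
\[
\sD z:=(r/R)^\beta|D^2z|,\qquad\osc(z)^2:=\sum_{p\in\cV_h^b}\min_{c\in\mathbb R}\|\partial_nz-c\|^2_{\Gamma_p},
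\]
where $\Gamma_p$ is the union of the two boundary edges at $p$. By (R1),
\begin{align}\label{Dz}
\|R^\beta\sD z_g\|\lesssim\|R^\beta g\| .
\end{align}

\begin{lemma}\label{RT}
For $z\in X$, $\sigma=\nabla z$ and $T\in\cT_h$,
\begin{align}
\|\sigma-\Pi\sigma\|_T+\|\sigma-\Pi_0\sigma\|_T+h_T^{1/2}\|\sigma-\Pi_0\sigma|_T\|_{\partial T}&\lesssim h_T\|\sD z\|_T,\label{RT1}\\
\osc(z)^2&\lesssim\sum_{T\cap\Gamma\ne\emptyset}\|\Lambda^{-1}h_T\sD z\|_T^2 .\label{RT2}
\end{align}
If $y_d$ is H\"older continuous, then $\|\sD\theta\|_T\lesssim\|R^{\mu-2}\|_T$.
\end{lemma}
\begin{proof}
Since $r_0\lesssim h_T$, we have $\int_T(R/r)^s\,dx\lesssim|T|$ for every $s<2$. On a reference triangle, $W^{1,4/3}$ embeds into $L_2$ and has traces in $L_2$. By scaling, the left hand side of \eqref{RT1} is $\lesssim h_T^{1/2}\|D^2z\|_{L_{4/3}(T)}$. H\"older's inequality and the choice $s=4\beta$ give \eqref{RT1}. The last assertion follows from \eqref{schauder} with $s=2(2-\mu-\beta)<2$.

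Let $p\in\cV_h^b$. Comparing the means of $\sigma$ on consecutive triangles of $\omega_p$ through their common edge, we obtain from \eqref{RT1} a constant vector $\sigma_p$ with $\|\sigma-\sigma_p\|_{\Gamma_p}\lesssim\|h_\cT^{1/2}\sD z\|_{\omega_p}$. If $p$ is not a corner, take $c=\sigma_p\cdot n$. If $p$ is a corner, the two edges have independent tangents, and the tangential component of $\sigma$ vanishes on each. Hence $\|\sigma_p\|_{\Gamma_p}\lesssim\|\sigma-\sigma_p\|_{\Gamma_p}$, and we take $c=0$. Summation and \eqref{twocases} give \eqref{RT2}.
\end{proof}

\subsection{Construction of the Graded Triangulations}\label{mesh}
Fix a triangulation $\cT^0$ of $\O$ whose only boundary vertices are the corners. Its triangles have generation $0$. Red refinement joins the edge midpoints of a triangle of generation $k$ and produces four triangles of generation $k+1$. Fix $c_0>0$ with $c_0\|\nabla H\|_{L_\infty(\O)}\operatorname{diam}\O\le1/2$ for all $\delta$, and let $\delta$ be so small that $c_0H<1$.

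\begin{defi}\label{Tdelta}
The triangulation $\cT(\delta)$ is obtained from $\cT^0$ as follows.
\begin{enumerate}
\item As long as there is a triangle $T$, of generation $k$ say, with $2^{-k}>c_0\min_TH$, apply red refinement to it. Call the final triangles \emph{leaves}.
\item In each leaf which has hanging nodes, join the barycentre to the vertices and the hanging nodes.
\item If an odd number of boundary edges is wanted and the number is even, bisect one boundary edge and its triangle.
\end{enumerate}
\end{defi}

\begin{lemma}\label{count}
The triangulations $\cT(\delta)$ are conforming, shape regular and admissible. They satisfy $h_\cT\simeq H$ and $N^{-1}\simeq h^2\simeq\delta$.
\end{lemma}
\begin{proof}
Step 1 terminates because $H\ge r_0$. A leaf of generation $k$ has a parent, which was refined and on which $c_0H$ varies by at most $2^{-k}$. Hence $2^{-k}\le c_0H<3\cdot2^{-k}$ on the leaf. The generations of two leaves which touch therefore differ by at most one. So all hanging nodes are edge midpoints, step 2 yields a conforming triangulation, only finitely many shapes occur, and $h_\cT\simeq H$. By Lemma \ref{integral},
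\[
N\simeq\int_\O H^{-2}\,dx=\delta^{-1}\int_\O R^{-2\beta}\rho^{-1}L^{-2}\,dx\lesssim\delta^{-1}.
\]
With \eqref{Hprop} and $Nh^2\gtrsim1$, this gives $\delta\lesssim N^{-1}\lesssim h^2\lesssim\delta$.
\end{proof}

We next locate the part of $\cT(\delta)$ which is locally uniform. Put
\[
\tau(x):=-\log_2(c_0H(x)),\qquad k(x):=\lceil\tau(x)\rceil .
\]
For each side of $\O$, of length $2l$ say, and each of its two end points, use orthonormal coordinates in which the end point is the origin, the side is $(0,2l)\times\{0\}$, and the second unit vector $\mathbf e_2$ is the inner normal. Consider the rectangles
\[
A=(a,2a)\times(b,2b),\qquad A^+=(a-b,2a)\times(b,2b),\qquad a=2^{-i}l,\quad b=2^{-j}\le c_1a,
\]
with integers $i\ge1$ and $j$. Let $c_1$ be small, depending on $\cT^0$. Then $A^+$ lies in the triangle of $\cT^0$ adjacent to the side, and $d=x_2$ and $r\simeq a$ on $A^+$, with constants independent of $c_1$. Moreover the sets $A$ are disjoint, and the sets $A^+$ have bounded overlap.

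We call $A$ a \emph{cell} if in addition $b\ge\delta a^{2\beta}$. This implies $a\ge r_0$, so that
\begin{align}\label{cell}
R\simeq a,\qquad\rho\simeq d\simeq b,\qquad b/a\lesssim\gamma\qquad\text{on }A^+ .
\end{align}
Differentiating \eqref{weights} and using $L\ge8$, we find almost everywhere
\[
\nabla\log H=s_1\nabla R/R+s_2\nabla\rho/\rho,\qquad|s_1|\le1,\quad\tfrac38\le s_2\le\tfrac58 .
\]
On a cell, $\nabla\rho=\mathbf e_2+\nabla\ell$, and so $|\nabla\log H-s_2\mathbf e_2/\rho|\le2/R$. We fix $c_1$ so small that $\rho/R\le1/16$ on all cells. Then
\begin{align}\label{tau}
-\partial_2\tau\simeq1/b,\qquad|\partial_1\tau|\lesssim1/a\qquad\text{on }A .
\end{align}
On each vertical segment of $A$, the function $\tau$ is thus monotone with slope of order $1/b$, and its range has bounded length. Consequently
\begin{align}\label{level}
|\{x\in A:\dist(\tau(x),\mathbb Z)\le\epsilon\}|\lesssim\epsilon|A|\qquad\forall~\epsilon>0 .
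\end{align}

We call $T\in\cT(\delta)$ \emph{good} if it is a leaf, $k(x)$ equals its generation for all $x\in T$, its neighbour across each edge $e$ is its reflection in the point $m_e$, and $T$ and these three neighbours lie in one cell. Let $\cD$ be the union of the other triangles.

\begin{lemma}\label{defect}
Every weight $F$ satisfies $\|F\|_\cD\lesssim\|\gamma^{1/8}F\|$.
\end{lemma}
\begin{proof}
We first show that $\gamma\gtrsim1$ almost everywhere outside the cells. If $d(x)\ge c_1r(x)/4$, then $\rho\gtrsim R$. Otherwise the boundary point nearest to $x$ is not a corner, and, up to a null set, $x$ lies in a rectangle $A$ with $b\le c_1a$. If $A$ is not a cell, then $d<2\delta a^{2\beta}\lesssim\ell$, so $\rho\lesssim\ell$.

It remains to show $|\cD\cap A|\lesssim\gamma^{1/4}|A|$ for a cell $A$, on which all weights are comparable to constants. Suppose that $x\in A$ satisfies
\begin{align}\label{goodx}
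\dist(x,\partial A)>C_1H(x),\qquad\dist(\tau(x),\mathbb Z)>C_2H(x)/b .
\end{align}
Take a leaf $T$ containing $x$, the leaves touching $T$, and the leaves touching those. For large $C_1$, these leaves and their parents lie in $B(x,C_1H(x))\subset A$. For large $C_2$, \eqref{tau} gives $k(x)-1<\tau<k(x)$ on this disc. Let $k'$ be the generation of one of these leaves. Since the leaf was not refined, $k'\ge\tau$ on it. Since its parent was refined, $k'-1<\tau$ at some point of the parent. Hence $k'=k(x)$. So $T$ and its three neighbours have no hanging nodes and belong to a uniform red refinement of one triangle of $\cT^0$, which shows that $T$ is good. By \eqref{level}, the points of $A$ violating \eqref{goodx} have measure $\lesssim(H/b)|A|$. Finally $H/b\lesssim\gamma^{1/4}$ by \eqref{Hprop}.
\end{proof}

\section{Crouzeix-Raviart Analysis of the State Equations}
For $g\in L_2(\O)$ let $z_{g,h}\in V_h^0$ solve $a_{pw}(z_{g,h},\varphi_h)=(g,\varphi_h)$ for all $\varphi_h\in V_h^0$, and put $y_{f,h}:=z_{f,h}$. For $u\in L_2(\Gamma)$ the discrete harmonic extension $y_{u,h}\in V_h$ is given by
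\begin{align}\label{dext}
y_{u,h}(m_e)=(P_0u)|_e\quad\forall~e\in\cE_h^b,\qquad a_{pw}(y_{u,h},\varphi_h)=0\quad\forall~\varphi_h\in V_h^0 .
\end{align}
Testing with the basis function of an interior edge shows that $\nabla_hy_{u,h}$ has continuous normal components, as is well known \cite{Marini}.

Let $\sigma=\nabla z_g$, and let $\varphi\in H^1(\O)+V_h$ have zero mean on every boundary edge. Integration by parts on each triangle gives $(\Pi\sigma,\nabla_h\varphi)=(\Pi_0g,\varphi)$. Therefore
\begin{align}\label{cons}
a_{pw}(z_g,\varphi)-(g,\varphi)=(\sigma-\Pi\sigma,\nabla_h\varphi)-(g-\Pi_0g,\varphi-\Pi_0\varphi),
\end{align}
and, by Lemma \ref{RT} and the Poincar\'e inequality,
\begin{align}\label{cons2}
|a_{pw}(z_g,\varphi)-(g,\varphi)|\lesssim\sum_Th_T\big(\|\sD z_g\|_T+\|g\|_T\big)\|\nabla\varphi\|_T .
\end{align}

\begin{lemma}\label{volume}
$\|y_f-y_{f,h}\|\lesssim\delta\|f\|$.
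\end{lemma}
\begin{proof}
By \eqref{Hprop} and \eqref{Dz}, the right hand side of \eqref{cons2} is $\lesssim\delta^{1/2}\|g\|\|\nabla_h\varphi\|$. Likewise $\|\nabla_h(z_g-I_{CR}z_g)\|\lesssim\delta^{1/2}\|g\|$. By Strang's lemma, $E_g:=z_g-z_{g,h}$ satisfies $\|\nabla_hE_g\|\lesssim\delta^{1/2}\|g\|$. Each of the three terms on the right of the identity
\[
(g,E_f)=a_{pw}(E_f,E_g)-\big[a_{pw}(z_g,E_f)-(g,E_f)\big]-\big[a_{pw}(z_f,E_g)-(f,E_g)\big]
\]
is thus $\lesssim\delta\|f\|\|g\|$.
\end{proof}

Now let $v\in H^1(\O)$ be harmonic, let $v_h$ be the discrete harmonic extension of its trace, and put $E:=v-v_h$. For $z\in H^1_0(\O)$, \eqref{ICR} gives
\begin{align}\label{orth}
a_{pw}(z,E)=(\nabla z,\nabla v)-a_{pw}(I_{CR}z,v_h)=0 .
\end{align}
We take $\varphi=E$ and $g=R^{-2\beta}E$ in \eqref{cons2} and use \eqref{Dz} to obtain
\begin{align}\label{dual}
\|R^{-\beta}E\|\lesssim\|R^{-\beta}H\nabla_hE\| .
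\end{align}

As $\O$ is simply connected, $\nabla v=\curl\psi$ with a harmonic function $\psi\in H^1(\O)$. Let $\psi_h$ be the continuous piecewise affine function whose value at a vertex $p$ is $\psi(p)$ if $p\in\O$, and the mean of $\psi$ over $\omega_p$ if $p\in\Gamma$. Put
\[
\zeta:=\nabla v-\curl\psi_h .
\]
If $T\cap\Gamma=\emptyset$, then $\curl\psi_h$ and $\nabla v$ have the same fluxes through the edges of $T$. Hence
\begin{align}\label{zetaint}
\zeta=\nabla v-\Pi_T\nabla v\quad\text{on }T,\qquad\|\zeta\|_T\lesssim h_T\|D^2v\|_T .
\end{align}
At an interior vertex $p$, the value $\psi(p)$ is the mean of $\psi$ over a disc in $\omega_p$ of radius comparable to $\operatorname{diam}\omega_p$. The Poincar\'e inequality on the vertex patches therefore gives $\|\zeta\|_T\lesssim\|\nabla v\|_{\omega_T}$ for every $T$. We use this bound when $T$ meets $\Gamma$. With \eqref{twocases} we get, for every weight $F$,
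\begin{align}\label{zeta}
\|F\zeta\|\lesssim\big\|FH\rho^{-1}(|\nabla v|+d\,|D^2v|)\big\|\lesssim\|FH\rho^{-1}\nabla v\| .
\end{align}
The last step is the interior estimate for the harmonic field $\nabla v$, summed over a Whitney covering of $\O$.

\begin{theorem}\label{weighted}
For $G=H$ and for $G=\rho/L$,
\[
\|R^{-\beta}G\,\nabla_hE\|+\|R^{-\beta}G\,\zeta\|\lesssim\|R^{-\beta}GH\rho^{-1}\nabla v\| .
\]
\end{theorem}
\begin{proof}
We first replace $R^{-\beta}G$ by an equivalent function with a small gradient. For $0<\kappa\le1$ and $K_1,K_2\ge1$ let
\[
\varrho:=\max\big\{R^{-\beta}H,\ K_1\delta(R+K_2r_0)^\beta\big\}+\kappa R^{-\beta}G .
\]
Where the first entry attains the maximum, $K_1\ell\le H\lesssim\rho$, and \eqref{Hprop} gives $R^\beta|\nabla(R^{-\beta}H)|\lesssim H/\rho\lesssim K_1^{-1/4}$. The gradient of the second entry, multiplied by $R^\beta$, has length at most $K_1\delta(K_2r_0)^{2\beta-1}=K_1K_2^{2\beta-1}$. Also $R^\beta|\nabla(R^{-\beta}G)|\lesssim G/\rho\lesssim1$. Choosing first $K_1$ and then $K_2$, depending only on $\kappa$ and $\beta$, we obtain
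\begin{align}\label{varrho}
|\nabla\varrho|\lesssim\kappa R^{-\beta},\qquad R^{-\beta}H\le\varrho,\qquad\kappa R^{-\beta}G\le\varrho\le C_\kappa R^{-\beta}G .
\end{align}
The upper bound uses $\ell\le H\lesssim G$. Until $\kappa$ is fixed, the hidden constants do not depend on it. For small $\kappa$, \eqref{varrho} and \eqref{adm} show that $\varrho\le2\varrho_T$ on $T$, where $\varrho_T:=\min_T\varrho$.

Let $E_h:=I_{CR}v-v_h\in V_h^0$. The field $\curl\psi_h$ is orthogonal to $\nabla_hV_h^0$, so
\[
a_{pw}(E_h,\varphi_h)=(\nabla v,\nabla_h\varphi_h)=(\zeta,\nabla_h\varphi_h)\qquad\forall~\varphi_h\in V_h^0 .
\]
Choose $\varphi_h(m_e)=\varrho(m_e)^2E_h(m_e)$ for all edges $e$. On $T$, the affine function $\varphi_h-\varrho_T^2E_h$ has the midpoint values $(\varrho(m_e)^2-\varrho_T^2)E_h(m_e)$. By scaling,
\[
\|\nabla(\varphi_h-\varrho_T^2E_h)\|_T\lesssim\kappa\varrho_T\|R^{-\beta}E_h\|_T .
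\]
We insert this in
\[
\sum_T\varrho_T^2\|\nabla E_h\|_T^2=\sum_T\int_T\Big(\varrho_T^2\,\zeta\cdot\nabla E_h+(\zeta-\nabla E_h)\cdot\nabla(\varphi_h-\varrho_T^2E_h)\Big)\,dx
\]
and get $\|\varrho\nabla_hE_h\|\lesssim\|\varrho\zeta\|+\kappa\|R^{-\beta}E_h\|$ from Young's inequality. Both $\curl\psi_h$ and $\nabla_hv_h$ are piecewise constant, so $\|\nabla v-\Pi_0\nabla v\|_T\le\min\{\|\zeta\|_T,\|\nabla E\|_T\}$. Hence \eqref{ICR}, \eqref{dual} and \eqref{varrho} yield $\|R^{-\beta}E_h\|\lesssim\|\varrho\nabla_hE\|$, and then
\[
\|\varrho\nabla_hE\|\lesssim\|\varrho\zeta\|+\kappa\|\varrho\nabla_hE\| .
\]
Fix $\kappa$ small enough to absorb the last term. The assertion follows from \eqref{varrho} and \eqref{zeta}.
\end{proof}

\begin{theorem}\label{stateerr}
If $y_u\in W^{1,t}(\O)$ with $t>2$, then $\|y_u-y_{u,h}\|\lesssim\delta\|\nabla y_u\|_{L_t(\O)}$.
\end{theorem}
\begin{proof}
By \eqref{dual} and Theorem \ref{weighted} with $G=H$, the error is $\lesssim\delta\|R^\beta L^2\nabla y_u\|$. Now use H\"older's inequality and $L\lesssim1+|\log d|$.
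\end{proof}

We turn to rough boundary data. For $w\in L_2(\Gamma)$ let $W:=\sum_{e\in\cE_h^b}(P_0w)|_e\,b_e$, where $b_e$ is the quadratic edge bubble on the triangle adjacent to $e$, with mean one on $e$. Let $v\in H^1(\O)$ be the harmonic extension of $W|_\Gamma$, and define $E$ and $\zeta$ as above. Since $P_0W=P_0w$, we have $v_h=y_{w,h}$.

\begin{lemma}\label{rough}
With these definitions,
\begin{align}
\|\rho^{1/2}\nabla v\|+\|\Lambda\nabla_hE\|+\|\Lambda\zeta\|&\lesssim\|w\|_\Gamma,\label{rough1}\\
|(g,y_w-y_{w,h})-(g,E)|&\lesssim\osc(z_g)\|w\|_\Gamma\qquad\forall~g\in L_2(\O).\label{rough2}
\end{align}
\end{lemma}
\begin{proof}
Scaling and \eqref{twocases} give $\|W\|_\Gamma+\|\ell^{-1/2}W\|+\|\ell^{1/2}\nabla W\|\lesssim\|w\|_\Gamma$. We test $\Delta v=0$ with $\ell(v-W)\in H^1_0(\O)$. As $\ell^{-1/2}|\nabla\ell|\le R^{-1/2}\le\min\{r^{-1/2},\ell^{-1/2}\}$, we obtain
\[
\|\ell^{1/2}\nabla v\|\le\|\ell^{1/2}\nabla W\|+\|r^{-1/2}v\|+\|\ell^{-1/2}W\| .
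\]
Together with (R4) this bounds $\|\rho^{1/2}\nabla v\|$. For $G=\rho/L$ we have $R^{-\beta}G=\delta^{1/2}\Lambda$, and $\Lambda H\rho^{-1}=\rho^{1/2}$. So Theorem \ref{weighted} gives the rest of \eqref{rough1}. Finally, \eqref{ext} shows that $(g,y_w-v)=\langle W-w,\partial_nz_g-P_0\partial_nz_g\rangle$, which implies \eqref{rough2}.
\end{proof}

The error of the control will be governed by
\[
\varepsilon_h(g):=\osc(z_g)+\sup_{\|w\|_\Gamma=1}|(g,y_w-y_{w,h})| .
\]

\begin{theorem}\label{general}
For $g\in L_2(\O)$,
\[
\varepsilon_h(g)\lesssim\big\|\Lambda^{-1}h_\cT(\sD z_g+|g|)\big\|\lesssim\delta^{1/2}\|g\| .
\]
In particular $\|y_w-y_{w,h}\|\lesssim\delta^{1/2}\|w\|_\Gamma$ and $\|y_{w,h}\|\lesssim\|w\|_\Gamma$ for all $w\in L_2(\Gamma)$.
\end{theorem}
\begin{proof}
We bound $(g,E)$ by \eqref{cons2}, \eqref{orth} and \eqref{rough1}. With \eqref{rough2} and \eqref{RT2} this gives the first inequality. The second follows from \eqref{Hprop} and \eqref{Dz}.
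\end{proof}

The next theorem is the central step. It uses the structure of $\cT(\delta)$, and not only the sizes of its triangles. We need
\begin{align}\label{beta2}
0\le\beta<\tfrac12,\qquad2\beta>\tfrac32-\lambda .
\end{align}
Because $\lambda>1/2$, such a $\beta$ exists for every polygon, and it satisfies \eqref{beta}.

\begin{theorem}\label{super}
Let $y_d$ be H\"older continuous on $\bar\O$, let \eqref{beta2} hold, and let $\cT_h=\cT(\delta)$. Then $\varepsilon_h(\bar y-y_d)\lesssim\delta$.
\end{theorem}
\begin{proof}
Put $g:=\bar y-y_d$, $\sigma:=\nabla\theta$ and $\Theta:=\Lambda^{-1}HR^{\mu-2}=H^2\rho^{-3/2}R^{\mu-2}$. Then
\[
\Theta^2=\delta^2R^q\rho^{-1}L^4,\qquad q:=4\beta+2\mu-4>-1 .
\]
For each $\epsilon>0$ we have $\gamma^{2\epsilon}L^4\lesssim L^{-2}$. So Lemmas \ref{integral} and \ref{defect} give
\begin{align}\label{gain}
\|\gamma^\epsilon\Theta\|\lesssim\delta,\qquad\|\Theta\|_\cD\lesssim\delta .
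\end{align}
Theorem \ref{general} only yields the bound $\|\Theta\|$. Our task is to gain a positive power of $\gamma$ outside $\cD$.

\emph{Step 1: Reduction.} By Lemma \ref{RT} and \eqref{twocases},
\begin{align}\label{trivial}
\|\Lambda^{-1}(\sigma-\Pi\sigma)\|_T\lesssim\|\Theta\|_T\quad\forall~T\in\cT_h,\qquad\osc(\theta)\lesssim\|\gamma\Theta\|\lesssim\delta .
\end{align}
Let $\|w\|_\Gamma=1$, and let $v,E,\zeta$ be as in Lemma \ref{rough}. By \eqref{rough2} it suffices to prove $|(g,E)|\lesssim\delta$. The field $\xi:=\nabla_hE-\zeta=\curl\psi_h-\nabla_hv_h$ is piecewise constant, has continuous normal components, and satisfies $\|\Lambda\xi\|\lesssim1$. By \eqref{cons} and \eqref{orth},
\[
(g,E)=(g-\Pi_0g,E-\Pi_0E)-(\sigma-\Pi\sigma,\xi)-(\sigma-\Pi\sigma,\zeta)=:I-II-III .
\]
We have $H\lesssim\rho\lesssim\gamma$ and $1\lesssim R^{\mu-2}$. Since $g\in C^{0,\eta}(\bar\O)$, it follows that
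\[
|I|\lesssim\|\Lambda^{-1}H^{1+\eta}\|\,\|\Lambda\nabla_hE\|\lesssim\|\gamma^\eta\Theta\|\lesssim\delta .
\]

Two facts are used for the other terms. First, \eqref{schauder} and \eqref{cell} show that, in a cell $A$,
\begin{align}\label{freeze}
|D^2\theta(x)-D^2\theta(x')|\lesssim\gamma^\eta R^{\mu-2}\qquad\text{for }x,x'\in A\text{ with }|x-x'|\lesssim b .
\end{align}
Second, for a constant matrix $M$ let $J_TM:=Mx-\Pi_T(Mx)$. The Raviart-Thomas interpolation reproduces constants and commutes with composition with $\Phi(x)=x_0+sx$, $s\in\mathbb R\setminus\{0\}$. Hence
\begin{align}\label{homothety}
(J_{\Phi(T)}M)\circ\Phi=s\,J_TM .
\end{align}

\emph{Step 2: The term $II$.} Let $x_T$ be the barycentre of $T$, $n_T$ its outer normal, and $\mathbf j_T$ the mean of $\sigma-\Pi\sigma$ over $T$. The divergence theorem gives $|T|\,\xi|_T=\sum_{e\subset\partial T}|e|(\xi\cdot n_T)|_e(m_e-x_T)$, and so
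\[
II=\sum_T\sum_{e\subset\partial T}|e|\,(\xi\cdot n_T)|_e\ \mathbf j_T\cdot(m_e-x_T).
\]
Let $e=T\cap T'$ with $T$ good. Both $\xi\cdot n_T$ and $m_e-x_T$ change sign when $T$ is replaced by $T'$. The two terms belonging to $e$ therefore add up to
\[
|e|\,(\xi\cdot n_T)|_e\ (\mathbf j_T+\mathbf j_{T'})\cdot(m_e-x_T).
\]
By \eqref{homothety} with $s=-1$, the sum $\mathbf j_T+\mathbf j_{T'}$ vanishes if $\sigma$ is affine on $T\cup T'$. Thus \eqref{freeze} gives $|\mathbf j_T+\mathbf j_{T'}|\lesssim\gamma^\eta HR^{\mu-2}$, and $e$ contributes at most $C\|\gamma^\eta\Theta\|_T\|\Lambda\xi\|_T$. Each remaining term belongs to a triangle $T\subset\cD$ and is $\lesssim\|\Theta\|_T\|\Lambda\xi\|_T$ by \eqref{trivial}. Now \eqref{gain} gives $|II|\lesssim\delta$.

\emph{Step 3: The leading part of $III$.} By interior estimates and \eqref{rough1}, the function
\[
\Psi:=d^{1/2}|\nabla v|+d^{3/2}|D^2v|+d^{5/2}|D^3v|
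\]
satisfies $\|\Psi\|\lesssim1$. The contribution of $\cD$ to $III$ is $\lesssim\|\Theta\|_\cD\|\Lambda\zeta\|\lesssim\delta$.

Let $T$ be a good triangle of generation $k$ in a cell $A\subset T^0\in\cT^0$. Let $M$ and $M'$ be the means of $D^2\theta$ and $D^2v$ over $T$. From \eqref{freeze}, \eqref{zetaint} and the Poincar\'e inequality,
\[
\|\sigma-\Pi\sigma-J_TM\|_T\lesssim h_T\|\gamma^\eta R^{\mu-2}\|_T,\qquad\|\zeta-J_TM'\|_T\lesssim h_T^2\|D^3v\|_T .
\]
The triangle $T$ is the image of $T^0$ under a map $\Phi$ with $s=\pm2^{-k}$. By \eqref{homothety},
\[
\int_TJ_TM\cdot J_TM'\,dx=4^{-k}|T|\,Q_A(M,M')=\int_T4^{-k}Q_A(M,D^2v)\,dx,
\]
where the bilinear form $Q_A(M,M'):=|T^0|^{-1}\int_{T^0}J_{T^0}M\cdot J_{T^0}M'\,dx$ depends only on $T^0$. We replace $M$ by $D^2\theta$ with the help of \eqref{freeze}, and we use $h_T/d\lesssim\gamma^{1/4}$. This gives
\[
\Big|\int_T(\sigma-\Pi\sigma)\cdot\zeta\,dx-\int_T4^{-k(x)}Q_A(D^2\theta,D^2v)\,dx\Big|\lesssim\|(\gamma^\eta+\gamma^{1/4})\Theta\|_T\|\Psi\|_T .
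\]
On all of $A$ we have $4^{-k(x)}\simeq H^2$, so the second integrand is $\lesssim\Theta\Psi$. Adding its integrals over the sets $A\cap\cD$ costs at most $C\|\Theta\|_\cD\|\Psi\|$. By \eqref{gain},
\begin{align}\label{leading}
\Big|III-\sum_{A}III_A\Big|\lesssim\delta,\qquad III_A:=\int_A4^{-k(x)}Q_A(D^2\theta,D^2v)\,dx,
\end{align}
where the sum runs over all cells.

\emph{Step 4: Tangential cancellation.} We work in the coordinates of a cell $A$. Since $\partial_2^2v=-\partial_1^2v$, there is a linear map $B$ from matrices to $\mathbb R^2$, of norm $\lesssim1$, with
\[
Q_A(M,D^2v)=B(M)\cdot\partial_1\nabla v .
\]
Let $Y:=4^{-k(x)}B(D^2\theta)$ on $A$ and $Y:=0$ elsewhere. Then $III_A=\int_{A^+}Y\cdot\partial_1\nabla v\,dx$ and $|Y|\lesssim H^2R^{\mu-2}\simeq b^{3/2}\Theta$.

Let $0\le s\le b$ and $x'=x+s\mathbf e_1$. If $x,x'\in A$ and $k(x)=k(x')$, then $|Y(x')-Y(x)|\lesssim b^{3/2}\gamma^\eta\Theta$ by \eqref{freeze}. If $x,x'\in A$ and $k(x)\ne k(x')$, then $\dist(\tau(x),\mathbb Z)\lesssim b/a$ by \eqref{tau}. By \eqref{level}, these points $x$ have measure $\lesssim(b/a)|A|$. The same bound holds for the set where exactly one of $x,x'$ lies in $A$. Since $b/a\lesssim\gamma$ and $\eta\le1/2$, we conclude that
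\[
\|Y(\cdot+s\mathbf e_1)-Y\|_{A^+}\lesssim b^{3/2}\|\gamma^\eta\Theta\|_A .
\]
The average $\bar Y:=b^{-1}\int_0^bY(\cdot+s\mathbf e_1)\,ds$ is Lipschitz in $x_1$, vanishes on the vertical sides of $A^+$, and satisfies $b\,\partial_1\bar Y=Y(\cdot+b\mathbf e_1)-Y$. Integration by parts in $x_1$ gives
\begin{align*}
|III_A|&=\Big|\int_{A^+}(Y-\bar Y)\cdot\partial_1\nabla v\,dx-\int_{A^+}\partial_1\bar Y\cdot\nabla v\,dx\Big|\\
&\lesssim\|\gamma^\eta\Theta\|_A\big(b^{3/2}\|D^2v\|_{A^+}+b^{1/2}\|\nabla v\|_{A^+}\big)\lesssim\|\gamma^\eta\Theta\|_A\|\Psi\|_{A^+} .
\end{align*}
The sets $A^+$ have bounded overlap, so $\sum_A|III_A|\lesssim\delta$ by the Cauchy-Schwarz inequality and \eqref{gain}. With \eqref{leading}, the proof is complete.
\end{proof}

\section{Discrete Control Problem and Error Estimates}
Let $U_{h,ad}:=U_h\cap U_{ad}$. The discrete problem is to minimize
\begin{align}\label{dcost}
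J_h(u_h):=\frac12\|y_{f,h}+y_{u_h,h}-y_d\|^2+\frac\alpha2\|\Xi u_h\|_\Gamma^2\qquad\text{over }u_h\in U_{h,ad}.
\end{align}
All results below hold for both of the following choices of $\Xi$.
\begin{itemize}
\item $\Xi$ is the identity. This is the scheme of \cite{CS}.
\item The number of boundary edges is odd, so that $P_0:V_1(\Gamma)\to U_h$ is bijective, and $\Xi=\tilde P_1$ is its inverse. This is the scheme of \cite{CG}. The state there is defined through a lifting of $\tilde P_1u_h$. That lifting has the boundary midpoint values $u_h$, so the state is the one given by \eqref{dext}.
\end{itemize}
In both cases $P_0\Xi u_h=u_h$, and therefore
\begin{align}\label{Xi}
\langle\Xi u_h,\Xi w_h\rangle=\langle u_h,w_h\rangle+\langle\Xi u_h-u_h,\Xi w_h-w_h\rangle\qquad\forall~u_h,w_h\in U_h .
\end{align}
By strict convexity there is a unique minimizer $\bar u_h$. With $\bar y_h:=y_{f,h}+y_{\bar u_h,h}$ it satisfies
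\begin{align}\label{dVI}
(\bar y_h-y_d,y_{u_h-\bar u_h,h})+\alpha\langle\Xi\bar u_h,\Xi(u_h-\bar u_h)\rangle\ge0\qquad\forall~u_h\in U_{h,ad}.
\end{align}

\begin{remark}
The argument in \cite{CG} invokes an $L_2(\Gamma)$ bound for $\tilde P_1$ which is uniform in $h$. We do not use such a bound, and in fact it fails. If $q_h\in V_1(\Gamma)$ has nodal values $\pm1$ which alternate along all edges but one, then $\|q_h\|_\Gamma^2\ge|\Gamma|/3$ while $\|P_0q_h\|_\Gamma^2\le h$.
\end{remark}

The following reduction is modelled on \cite[Theorem 3.2]{AMPR18}. The comparison control is chosen so that it serves for both schemes.

\begin{theorem}\label{abstract}
On admissible triangulations,
\[
\|\bar u-\bar u_h\|_\Gamma+\|\bar y-\bar y_h\|\lesssim\varepsilon_h(\bar y-y_d)+\|y_{\bar u}-y_{\bar u,h}\|+\delta\|f\| .
\]
\end{theorem}
\begin{proof}
Put $\phi:=\alpha^{-1}\partial_n\theta$, and let $c_p$ be the mean of $\phi$ over $\Gamma_p$. Define $q_h\in V_1(\Gamma)$ by $q_h(p):=Pc_p$, and let $u_h^*:=P_0q_h\in U_{h,ad}$. Then $\Xi u_h^*$ is either $u_h^*$ or $q_h$. On an edge with end points $p,p'$, both functions are convex combinations of $Pc_p$ and $Pc_{p'}$. Since $\bar u=P\phi$, we get
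\begin{align}\label{comp1}
\|u_h^*-\bar u\|_\Gamma+\|\Xi u_h^*-u_h^*\|_\Gamma\lesssim\osc(\theta).
\end{align}
For $c\in\mathbb R$ we have $(Pc-c)(Pc-P\phi)\le0$. Both $P$ and $P-\mathrm{id}$ are $1$-Lipschitz, so pointwise
\[
(P\phi-\phi)(Pc-P\phi)\le\big[(P\phi-\phi)-(Pc-c)\big](Pc-P\phi)\le|\phi-c|^2 .
\]
With $w:=u_h^*-\bar u_h$, this inequality and \eqref{VI} give
\begin{align}\label{comp2}
\langle\bar u-\phi,w\rangle\le\langle\bar u-\phi,u_h^*-\bar u\rangle\lesssim\osc(\theta)^2 .
\end{align}
Let $y_h^*:=y_{f,h}+y_{u_h^*,h}=\bar y_h+y_{w,h}$. By Lemma \ref{volume}, Theorem \ref{general} and \eqref{comp1},
\begin{align}\label{comp3}
\|y_h^*-\bar y\|\lesssim\delta\|f\|+\|y_{\bar u}-y_{\bar u,h}\|+\osc(\theta).
\end{align}
We take $u_h=u_h^*$ in \eqref{dVI}, and use \eqref{Xi} and $(\bar y-y_d,y_w)=-\alpha\langle\phi,w\rangle$. This yields
\begin{align*}
\|y_{w,h}\|^2+\alpha\|\Xi w\|_\Gamma^2&\le(y_h^*-y_d,y_{w,h})+\alpha\langle\Xi u_h^*,\Xi w\rangle\\
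&=(y_h^*-\bar y,y_{w,h})+(\bar y-y_d,y_{w,h}-y_w)+\alpha\langle\bar u-\phi,w\rangle\\
&\qquad+\alpha\langle u_h^*-\bar u,w\rangle+\alpha\langle\Xi u_h^*-u_h^*,\Xi w-w\rangle .
\end{align*}
By \eqref{Xi}, $\|\Xi w\|_\Gamma^2=\|w\|_\Gamma^2+\|\Xi w-w\|_\Gamma^2$. So \eqref{comp1}, \eqref{comp2} and Young's inequality give
\[
\|y_{w,h}\|+\|w\|_\Gamma\lesssim\|y_h^*-\bar y\|+\varepsilon_h(\bar y-y_d).
\]
The triangle inequality, \eqref{comp1} and \eqref{comp3} finish the proof.
\end{proof}

\begin{theorem}\label{quasi}
Let $\O$ be convex, let $\cT_h$ be quasi-uniform with $h\le1/2$, let $f\in L_2(\O)$, and let $y_d$ be H\"older continuous on $\bar\O$. Then
\begin{align}\label{quasirate}
\|\bar u-\bar u_h\|_\Gamma+\|\bar y-\bar y_h\|\lesssim
\begin{cases}
h&\text{if }\lambda>3/2,\\
h|\log h|^{1/2}&\text{if }\lambda=3/2,\\
h^{\lambda-1/2}&\text{if }1<\lambda<3/2.
\end{cases}
\end{align}
\end{theorem}
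\begin{proof}
Take $\beta=0$ and $\delta=\ell=r_0=h$. By Theorems \ref{abstract} and \ref{stateerr} and Lemma \ref{reg}, only $\varepsilon_h(\bar y-y_d)$ has to be estimated. We have $\Lambda^{-2}h^2=h^3L^2\rho^{-2}\lesssim h(h/\rho)^{3/2}$. Theorem \ref{general}, Lemma \ref{RT} and \eqref{Zab} give, with sums over powers of $2$,
\[
\varepsilon_h(\bar y-y_d)^2\lesssim\|\Lambda^{-1}hR^{\mu-2}\|^2\lesssim\sum_{h\lesssim a\lesssim1}\ \sum_{b\gtrsim h}ab\,a^{2\mu-4}\,h\Big(\frac hb\Big)^{3/2}\lesssim h^2\sum_{h\lesssim a\lesssim1}a^{2\mu-3}.
\]
Evaluating the last sum gives \eqref{quasirate}.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{main}
Let $\O$ be a bounded, simply connected Lipschitz polygon and $f\in L_2(\O)$. Let $\beta$ satisfy \eqref{beta2}, and let $\cT_h=\cT(\delta)$ be the triangulation of Definition \ref{Tdelta}, which has $N\simeq h^{-2}$ triangles.
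\begin{itemize}
\item[(a)] If $y_d$ is H\"older continuous on $\bar\O$, with any positive exponent, then
\[
\|\bar u-\bar u_h\|_{L_2(\Gamma)}+\|\bar y-\bar y_h\|_{L_2(\O)}\lesssim h^2\simeq N^{-1}.
\]
\item[(b)] If $y_d\in L_2(\O)$, then the same error is $\lesssim h\simeq N^{-1/2}$.
\end{itemize}
The triangulations do not depend on $f$, $y_d$, $\alpha$, $u_a$ or $u_b$.
\end{theorem}
\begin{proof}
We apply Theorem \ref{abstract}. In case (a), its right hand side is $\lesssim\delta$ by Theorem \ref{super}, Theorem \ref{stateerr} and Lemma \ref{reg}. In case (b), it is $\lesssim\delta^{1/2}$ by Theorem \ref{general}. Finally $\delta\simeq h^2\simeq N^{-1}$ by Lemma \ref{count}.
\end{proof}

\begin{remark}
The bound $\delta^{1/2}$ for $y_d\in L_2(\O)$ holds on all admissible triangulations. On quasi-uniform triangulations of a convex polygon it is the estimate $h^{1/2}$ of \cite{CG}. The finiteness of $u_a$ and $u_b$ was used only at re-entrant corners, in Lemma \ref{reg}. For convex $\O$, Theorems \ref{quasi} and \ref{main} therefore also hold without control constraints.
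\end{remark}

The last theorem shows that the control estimates in Theorems \ref{quasi} and \ref{main}(a) cannot be improved.

\begin{theorem}\label{lower}
Let $y_d$ be H\"older continuous on $\bar\O$.
\begin{itemize}
\item[(a)] If $\bar u$ is not constant, there is $c>0$ such that, for every triangulation of $\O$, admissible or not,
\[
\min_{u_h\in U_h}\|\bar u-u_h\|_\Gamma\ge\frac c{\#\cE_h^b}\ge\frac c{3N}.
\]
On quasi-uniform triangulations the minimum is $\gtrsim h$.
\item[(b)] Let $1<\lambda\le3/2$ and $u_a<0<u_b$. Suppose that the coefficient $c_{j1}$ of $\theta$ in (R2), with $t\ge8$, is nonzero at a corner with $\pi/\omega_j=\lambda$. Then, on quasi-uniform triangulations with $h$ small, the minimum is bounded below by a positive multiple of the right hand side of \eqref{quasirate}.
\end{itemize}
\end{theorem}
\begin{proof}
If $\bar u$ is of class $C^1$ on a segment $S$, then
\begin{align}\label{segment}
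\min_{c\in\mathbb R}\|\bar u-c\|_S^2=\frac1{2|S|}\int_S\int_S|\bar u(s)-\bar u(s')|^2\,ds\,ds'\ge\frac{|S|^3}{12}\inf_S|\bar u'|^2 .
\end{align}

(a) Consider the relatively open set of boundary points, other than corners, where $u_a<\bar u<u_b$. There $\bar u=\alpha^{-1}\partial_n\theta$ is of class $C^1$ by Lemma \ref{reg}. If $\bar u'$ vanished on this set, the continuous function $\bar u$ would take only countably many values on the connected set $\Gamma$, and would be constant. So $|\bar u'|$ is bounded below by a positive number on some segment. The boundary edges cut this segment into at most $\#\cE_h^b$ pieces $S$. The claim follows from \eqref{segment} and the convexity of $s\mapsto s^3$.

(b) Near the corner, $\partial_n\theta$ tends to zero, so $\bar u=\alpha^{-1}\partial_n\theta$. The function $\theta-c_{j1}r_j^\lambda\sin(\lambda\varphi_j)$ is $O(r_j^{7/4})$, vanishes on both sides and has a H\"older continuous Laplacian. As in Lemma \ref{reg}, its second derivatives are $O(r_j^{-1/4})$. Hence $|\bar u'|\gtrsim r_j^{\lambda-2}$ for $0<r_j<r_*$, with some $r_*>0$. Summing \eqref{segment} over the edges in this range bounds the squared error below by a multiple of $h^2\int_h^{r_*/2}s^{2\lambda-4}\,ds$.
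\end{proof}

Data as in (b) exist. Take $\theta:=\chi_jr_j^\lambda\sin(\lambda\varphi_j)$, $\bar u:=P(\alpha^{-1}\partial_n\theta)$, $f:=0$ and $y_d:=y_{\bar u}+\Delta\theta$. Then \eqref{VI} holds, and $y_d$ is H\"older continuous by (R3).

\begin{thebibliography}{99}
\bibitem{AMPR15} T. Apel, M. Mateos, J. Pfefferer and A. R\"osch, On the regularity of the solutions of Dirichlet optimal control problems in polygonal domains, SIAM J. Control Optim. 53 (2015), 3620--3641.
\bibitem{AMPR18} T. Apel, M. Mateos, J. Pfefferer and A. R\"osch, Error estimates for Dirichlet control problems in polygonal domains: quasi-uniform meshes, Math. Control Relat. Fields 8 (2018), 217--245; arXiv:1704.08843.
\bibitem{BX} R. E. Bank and J. Xu, Asymptotically exact a posteriori error estimators, Part I: Grids with superconvergence, SIAM J. Numer. Anal. 41 (2003), 2294--2312.
\bibitem{BPW} S. Beuchler, C. Pechstein and D. Wachsmuth, Boundary concentrated finite elements for optimal boundary control problems of elliptic PDEs, Comput. Optim. Appl. 51 (2012), 883--908.
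\bibitem{Brandts} J. H. Brandts, Superconvergence and a posteriori error estimation for triangular mixed finite elements, Numer. Math. 68 (1994), 311--324.
\bibitem{CR06} E. Casas and J.-P. Raymond, Error estimates for the numerical approximation of Dirichlet boundary control for semilinear elliptic equations, SIAM J. Control Optim. 45 (2006), 1586--1611.
\bibitem{CG} S. Chowdhury and D. Garg, Non-conforming finite element method for constrained Dirichlet boundary control problem, arXiv preprint, February 2024.
\bibitem{CS} S. Chowdhury and Shallu, Crouzeix-Raviart finite element approximation of Dirichlet boundary control problems with piecewise constant controls, arXiv:2604.17315 (2026).
\bibitem{CR73} M. Crouzeix and P.-A. Raviart, Conforming and nonconforming finite element methods for solving the stationary Stokes equations I, RAIRO 7 (1973), 33--75.
\bibitem{Dahlberg} B. E. J. Dahlberg, Weighted norm inequalities for the Lusin area integral and the nontangential maximal functions for functions harmonic in a Lipschitz domain, Studia Math. 67 (1980), 297--314.
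\bibitem{DGH} K. Deckelnick, A. G\"unther and M. Hinze, Finite element approximation of Dirichlet boundary control for elliptic PDEs on two- and three-dimensional curved domains, SIAM J. Control Optim. 48 (2009), 2798--2819.
\bibitem{GY} W. Gong and N. Yan, Mixed finite element method for Dirichlet boundary control problem governed by elliptic PDEs, SIAM J. Control Optim. 49 (2011), 984--1014.
\bibitem{Grisvard} P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, Boston, 1985.
\bibitem{JK} D. Jerison and C. E. Kenig, The inhomogeneous Dirichlet problem in Lipschitz domains, J. Funct. Anal. 130 (1995), 161--219.
\bibitem{Marini} L. D. Marini, An inexpensive method for the evaluation of the solution of the lowest order Raviart-Thomas mixed method, SIAM J. Numer. Anal. 22 (1985), 493--496.
\bibitem{MRV} S. May, R. Rannacher and B. Vexler, Error analysis for a finite element approximation of elliptic Dirichlet boundary control problems, SIAM J. Control Optim. 51 (2013), 2585--2611.
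\bibitem{NP} S. A. Nazarov and B. A. Plamenevsky, Elliptic Problems in Domains with Piecewise Smooth Boundaries, de Gruyter, Berlin, 1994.
\bibitem{PV} J. Pfefferer and B. Vexler, Numerical analysis for Dirichlet optimal control problems on convex polyhedral domains, arXiv:2401.02399 (2024).
\bibitem{PW} J. Pfefferer and M. Winkler, Finite element error estimates for normal derivatives on boundary concentrated meshes, SIAM J. Numer. Anal. 57 (2019), 2043--2073; arXiv:1804.05723.
\end{thebibliography}
\end{document}
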